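# A Short Proof of the Performance Bounds of the CISPRT Algorithm for Distributed Sequential Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

In distributed sequential detection, sensors that can talk only to their neighbors must each choose between two hypotheses, quickly and with few errors. Sahu and Kar proposed the Consensus-Innovation Sequential Probability Ratio Test (CISPRT) for this task. For Gaussian data, Liu and Mei proved finite-sample bounds on its error probability and expected sample size by cutting two series of tail probabilities into many pieces. We give a one-page, self-contained proof of their theorem in which neither series is cut. All terms are expressed through a single standard normal variable, and the problem reduces to counting the integer times that satisfy a quadratic inequality. The resulting bounds are smaller than the earlier ones for all parameter values.

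**Keywords:** CISPRT, coupling, distributed detection, expected sample size, sequential testing.

## I. Introduction

Many sensor networks have no fusion center, so each sensor must reach a decision from its own observations and the messages of its neighbors. When all data are available in one place, the optimal sequential test of two simple hypotheses is Wald's Sequential Probability Ratio Test (SPRT) [1]. The CISPRT of Sahu and Kar [2] is a distributed counterpart in which each sensor repeatedly averages log-likelihood ratios with its neighbors. In general its local statistic does not have independent increments, and the classical analysis of the SPRT does not apply directly.

The analysis of this algorithm has followed two lines. One is asymptotic. Li and Wang [3] showed that, under regularity conditions and with suitable thresholds, the expected sample size stays within a constant of the centralized optimum as the error probabilities vanish. Their constants are not explicit.

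The other line seeks explicit inequalities that hold for every network and threshold. Sahu and Kar [2] bounded the error probability and the expected sample size by two series of Gaussian tail probabilities, and divided each series into four pieces. Leonard and Zoubir [4] adapted the error analysis to other hypotheses and to nonsymmetric weights. The four-piece estimates lose a factor $7/8$ in the error exponent and a factor $5/4$ in the sample size. The main theorem of Liu and Mei [5, Theorem 1] removes both losses. Their proof, the only one we know of, refines the two partitions into $2k+2$ and $k+3$ pieces, bounds most pieces by geometric series, and optimizes over $k$.

The purpose of this article is to prove that theorem with no partition at all. The two series involve only the marginal distributions of the local statistic, so we are free to generate all of these marginals from the same standard normal variable $Z$. Once $Z$ is fixed, the contributing times $t$ satisfy a quadratic inequality in $\sqrt t$. We solve it and average over $Z$. The proof needs no geometric series, no Gaussian tail inequality, and no lemma from [2] or [5].

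The reduction to the two series and the linear bound on the variance are due to Sahu and Kar [2], and we reprove both. Solving a quadratic in $\sqrt t$ driven by one normal variable is the device behind the life distribution of Birnbaum and Saunders [6]. The continuous-time analogues of our counts are the classical occupation times of Brownian motion with drift [7]. Our contribution is to show that this device replaces the whole interval-splitting analysis.

Section II describes the model and the algorithm. Section III states the results, and Section IV compares the bounds numerically. Section V contains the complete proof of the main theorem, and Section VI concludes.

## II. Preliminaries and Background

### A. The Detection Problem

At each time $t=1,2,\ldots$, sensor $i\in\{1,\ldots,N\}$ observes $y_i(t)$. The observations are independent across sensors and times. Their distribution is $\mathcal N(-\mu,\sigma^2)$ under $H_0$ and $\mathcal N(\mu,\sigma^2)$ under $H_1$, where $\mu\ne0$. With $m=2\mu^2/\sigma^2$, the log-likelihood ratios satisfy

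$$
\eta_i(t)=\frac{2\mu}{\sigma^2}\,y_i(t)\sim
\begin{cases}\mathcal N(-m,2m)&\text{under }H_0,\\ \mathcal N(m,2m)&\text{under }H_1.\end{cases}
\tag{1}
$$

We write $\mathbb P_0,\mathbb P_1$ and $\mathbb E_0,\mathbb E_1$ for probabilities and expectations under the two hypotheses. When both error probabilities must be at most $\epsilon<1/2$, the usual benchmark is Wald's lower bound [1] on the expected sample size,

$$
\mathcal M(\epsilon)=\frac{1-2\epsilon}{Nm}\log\frac{1-\epsilon}{\epsilon}.
\tag{2}
$$

### B. The CISPRT

Let $\mathbf W$ be an $N\times N$ weight matrix, and let $\boldsymbol\eta(t)$ be the column vector with entries $\eta_i(t)$. The vector of local statistics is defined for all $t$ by

$$
\mathbf S(0)=\mathbf 0,\qquad \mathbf S(t)=\mathbf W\big(\mathbf S(t-1)+\boldsymbol\eta(t)\big).
\tag{3}
$$

Given thresholds $\gamma_i^l<0<\gamma_i^h$, sensor $i$ decides at time

$$
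T_i=\inf\{t\ge1: S_i(t)\notin[\gamma_i^l,\gamma_i^h]\}.
\tag{4}
$$

Its decision is $\delta_i=1$ if the exit is through the upper threshold, and $\delta_i=0$ if it is through the lower one.

### C. The Weight Matrix $\mathbf W$

Let $\mathbf 1$ be the all-one column vector and $\mathbf J=\mathbf 1\mathbf 1^T/N$. We use the Euclidean norm for vectors and the spectral norm for matrices. As in [2] and [5, (18)], the network enters the bounds through

$$
r=\|\mathbf W-\mathbf J\|.
\tag{5}
$$

For a symmetric stochastic matrix, $r$ is the second largest absolute value of an eigenvalue.

**Assumption 1.** *We have $\mathbf W\mathbf 1=\mathbf 1$, and either all entries of $\mathbf W$ are nonnegative or $\|\mathbf W\|\le1$.*

This covers every weight matrix considered in [5]. The first alternative allows all stochastic matrices, symmetric or not. The second allows the optimized Laplacian weights of [5, Corollary 2], even when some of them are negative. Connectivity of the network is not needed.

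## III. Performance Properties of CISPRT

We begin with the earlier results. Fix a sensor $i$, and put

$$
\rho=1-\exp\Big(-\frac{Nm}{4(Nr^2+1)}\Big),\qquad D=\frac{N\gamma_i^h}{Nr^2+1}.
\tag{6}
$$

The bounds of [2], with a small correction made in [5], are $\mathbb P_0(\delta_i=1)\le2\rho^{-1}e^{-7D/8}$ and $\mathbb E_1(T_i)\le 5\gamma_i^h/(4m)+\rho^{-1}+1$. The main theorem of Liu and Mei [5] states that

$$
\mathbb P_0(\delta_i=1)\le\rho^{-1}e^{-D}\Big\{1+\frac12\min_{k\ge1}k\,e^{D/(8k)}+\frac12\min_{k\ge1}k\,e^{D/(4k+4)}\Big\}
\tag{7}
$$

and

$$
\mathbb E_1(T_i)\le\frac{\gamma_i^h}{m}+1+\min_{k\ge1}\Big(\frac{\gamma_i^h}{2(k+1)m}+\frac{k+1}{2\rho}\Big),
\tag{8}
$$

where the minima are over integers $k$.

Our statement uses the two positive numbers

$$
u=\frac{\gamma_i^h}{m},\qquad a=\frac{Nr^2+1}{Nm},
\tag{9}
$$

in terms of which $D=u/a$ and $\rho=1-e^{-1/(4a)}$. The proof is given in Section V.

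**Theorem 1.** *Under Assumption 1, at every sensor $i$ and for all thresholds $\gamma_i^l<0<\gamma_i^h$, the CISPRT satisfies*

$$
\mathbb P_0(\delta_i=1)\le\Big(\frac12+a\Big)e^{-D}
\tag{10}
$$

*and*

$$
\mathbb E_1(T_i)\le u+1+a+\sqrt{au/\pi}.
\tag{11}
$$

*Consequently, the bounds (7) and (8) hold.*

In fact (10) shows that the whole factor in braces in (7), which grows linearly in $D$, can be replaced by $3/4$. For symmetric stochastic weights, the same method also removes the square root from (11). This refinement is not needed for Theorem 1, and we prove it at the end of Section V.

**Proposition 1.** *If $\mathbf W\mathbf 1=\mathbf 1$ and $\|\mathbf W\|\le1$, then*

$$
\mathbb E_1(T_i)\le u+1+a.
\tag{12}
$$

The asymptotic result of [5] follows as well, now with thresholds available in closed form.

**Corollary 1.** *Let Assumption 1 hold, with $N$, $m$ and $\mathbf W$ fixed. For $0<\epsilon<1/2$, choose*

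$$
\gamma_i^h=-\gamma_i^l=\frac{Nr^2+1}{N}D_\epsilon,\qquad\text{where } D_\epsilon\ge\log\frac{a+1/2}{\epsilon}.
\tag{13}
$$

*Then both error probabilities are at most $\epsilon$. If also $D_\epsilon\sim\log(1/\epsilon)$ as $\epsilon\to0$, then*

$$
\lim_{\epsilon\to0}\frac{\mathbb E_1(T_i)}{\mathcal M(\epsilon)}=Nr^2+1.
\tag{14}
$$

*Proof of Corollary 1:* The Type I error probability is at most $\epsilon$ by (10). The Type II error probability equals it, because the process $-\mathbf S$ under $H_1$ has the law of $\mathbf S$ under $H_0$.

As $\epsilon\to0$ we have $u=aD_\epsilon\to\infty$, so (11) gives $\mathbb E_1(T_i)\le(1+o(1))u$. For the reverse inequality, fix $\theta\in(0,1)$ and let $Z$ be standard normal. By (16) below,

$$
\mathbb P_1(T_i\le\theta u)\le\epsilon+\sum_{1\le t\le\theta u}\mathbb P_1\big(S_i(t)\ge\gamma_i^h\big)
\le\epsilon+u\,\mathbb P\Big(Z\ge(1-\theta)\sqrt{\frac{u}{2a}}\Big)\longrightarrow0 .
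$$

Since $\theta$ is arbitrary, $\mathbb E_1(T_i)\sim u\sim a\log(1/\epsilon)$. By (2), the limit in (14) is $Nma=Nr^2+1$. □

*Remark:* The thresholds of [5, Theorem 2] satisfy both conditions on $D_\epsilon$. The limit (14) describes these particular thresholds; see [3] for what other thresholds can achieve asymptotically.

## IV. Numerical Comparisons

All the finite-sample bounds above depend only on $a$ and $u$. Table I evaluates them for $a=1$, where $D=u$ and $\rho^{-1}\approx4.52$. The entries are rounded values of the formulas, not simulation estimates.

| Quantity bounded | Bound | $u=5$ | $u=10$ | $u=40$ |
|---|---|---|---|---|
| $e^{D}\,\mathbb P_0(\delta_i=1)$ | Liu and Mei, (7) | 13.0 | 20.3 | 90.2 |
| | Theorem 1, (10) | 1.5 | 1.5 | 1.5 |
| $\mathbb E_1(T_i)$ | Liu and Mei, (8) | 11.8 | 18.0 | 54.4 |
| | Theorem 1, (11) | 8.3 | 13.8 | 45.6 |
| | Proposition 1, (12) | 7.0 | 12.0 | 42.0 |

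TABLE I: The earlier and the new upper bounds for $a=1$.

## V. Proof of Theorem 1

We first find the distribution of $S_i(t)$ at a fixed time. We then bound both quantities by expected counts, and estimate the two counts.

**The marginal distributions.** For $j\ge0$, let $\mathbf p_j$ be the $i$-th row of $\mathbf W^j$. Its entries sum to $1$. Also $\|\mathbf p_j\|\le1$, since by Assumption 1 either $\mathbf p_j$ is a probability vector or $\|\mathbf W^j\|\le1$. For $j\ge1$, the vector $\mathbf p_j-\mathbf 1^T/N=\mathbf p_{j-1}(\mathbf W-\mathbf J)$ is orthogonal to $\mathbf 1^T$, and so

$$
\|\mathbf p_j\|^2=\frac1N+\|\mathbf p_{j-1}(\mathbf W-\mathbf J)\|^2\le\frac1N+r^2=ma.
\tag{15}
$$

Iterating (3) gives $S_i(t)=\sum_{j=1}^t\mathbf p_j\,\boldsymbol\eta(t+1-j)$. Hence, by (1),

$$
\frac{S_i(t)}{m}\sim
\begin{cases}\mathcal N(-t,s_t^2)&\text{under }H_0,\\ \mathcal N(t,s_t^2)&\text{under }H_1,\end{cases}
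\qquad
s_t^2=\frac2m\sum_{j=1}^t\|\mathbf p_j\|^2\le2at.
\tag{16}
$$

**One normal variable for all times.** Let $Z$ be standard normal, with density $\varphi$. For each $t$, the variable $S_i(t)/m$ has the law of $-t+s_tZ$ under $H_0$ and the law of $t-s_tZ$ under $H_1$.

If $\delta_i=1$, then $S_i(t)\ge\gamma_i^h$ for some $t\ge1$. If $T_i>t$, then $S_i(t)\le\gamma_i^h$. Using $\mathbb E_1(T_i)=1+\sum_{t\ge1}\mathbb P_1(T_i>t)$, and writing each sum of probabilities as an expected number of integers $t$, we obtain

$$
\mathbb P_0(\delta_i=1)\le\sum_{t\ge1}\mathbb P_0\big(S_i(t)\ge\gamma_i^h\big)=\mathbb E\,\#\{t\ge1:\ t+u\le s_tZ\},
\tag{17}
$$

$$
\mathbb E_1(T_i)-1\le\sum_{t\ge1}\mathbb P_1\big(S_i(t)\le\gamma_i^h\big)=\mathbb E\,\#\{t\ge1:\ t-u\le s_tZ\}.
\tag{18}
$$

Put $c=\sqrt{2a}\,\max(Z,0)$. By (16), we have $s_tZ\le c\sqrt t$ for every $t$.

**The error probability.** If $t$ is counted in (17), then $x=\sqrt t$ satisfies $x^2-cx+u\le0$. This requires $c^2\ge4u$, that is, $Z\ge\sqrt{2D}$. In that case the quadratic has roots $0<x_1\le x_2$, and $t$ lies in the interval $[x_1^2,x_2^2]$, whose length is

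$$
(x_1+x_2)(x_2-x_1)=c\sqrt{c^2-4u}=2aZ\sqrt{Z^2-2D}.
$$

An interval of length $\ell$ contains at most $1+\ell$ integers. We now substitute $w=\sqrt{z^2-2D}$, for which $\varphi(z)=e^{-D}\varphi(w)$ and $z\,dz=w\,dw$:

$$
\begin{aligned}
\mathbb P_0(\delta_i=1)&\le\int_{\sqrt{2D}}^\infty\Big(1+2az\sqrt{z^2-2D}\Big)\varphi(z)\,dz\\
&=e^{-D}\int_0^\infty\Big(\frac{w}{\sqrt{w^2+2D}}+2aw^2\Big)\varphi(w)\,dw\\
&\le e^{-D}\int_0^\infty(1+2aw^2)\,\varphi(w)\,dw=\Big(\frac12+a\Big)e^{-D}.
\end{aligned}
$$

This is (10).

**The expected sample size.** If $t$ is counted in (18), then

$$
t-u\le c\sqrt t\le c\,(\sqrt t+\sqrt u).
$$

Dividing by $\sqrt t+\sqrt u$ gives $\sqrt t\le\sqrt u+c$, and therefore $t\le u+c\sqrt t\le u+c\sqrt u+c^2$. So the count is at most $u+c\sqrt u+c^2$. Since $\mathbb Ec=\sqrt{a/\pi}$ and $\mathbb Ec^2=a$, this proves (11).

**The bounds of Liu and Mei.** From $\rho=1-e^{-1/(4a)}$ we have $1\le\rho^{-1}$ and $4a\le\rho^{-1}$. Thus $\frac12+a\le\frac34\rho^{-1}$, and (10) implies (7). For every $k\ge1$, the inequality of arithmetic and geometric means gives

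$$
a+\sqrt{au}\le a+\frac{u}{2(k+1)}+\frac{(k+1)a}{2}\le\frac{u}{2(k+1)}+(k+1)a\le\frac{u}{2(k+1)}+\frac{k+1}{4\rho}.
$$

Hence (11) implies (8), and Theorem 1 is proved. □

It remains to prove the refinement stated in Section III.

*Proof of Proposition 1:* Since $\|\mathbf W\|\le1$, the norms $\|\mathbf p_j\|$ are nonincreasing. By (16), so is $s_t^2/t$. Put $n=\lceil u\rceil$ and $b=s_n^2/(2n)$, so that $0<b\le a$.

For integers $1\le t<n$ we have $t<u$ and $s_t^2\ge2bt$. For $t\ge n$ we have $t\ge u$ and $s_t^2\le2bt$. In both cases $(t-u)/\sqrt{2bt}\le(t-u)/s_t$. Therefore every $t$ counted in (18) satisfies $t-u\le Z\sqrt{2bt}$. Solving for $\sqrt t$ gives

$$
t\le\frac14\Big(\sqrt{2b}\,Z+\sqrt{2bZ^2+4u}\Big)^2=u+bZ^2+Z\sqrt{b^2Z^2+2bu}.
$$

The right side, which is the Birnbaum–Saunders variable [6], is positive and so bounds the count. Its last term is integrable and odd in $Z$, so its mean is $u+b\le u+a$. Now (18) gives (12). □

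## VI. Conclusions

We have shown that the finite-sample bounds of Liu and Mei for the CISPRT follow from two quadratic inequalities and one Gaussian integral. The argument also improves them: the prefactor in the error bound no longer depends on the threshold, and for symmetric stochastic weights neither does the remainder in the sample size bound.

Two questions seem worth pursuing. First, the proof of Theorem 1 uses only the linear variance bound (16), which ignores the continued mixing of the network. A finer bound on $s_t$ in (17) may connect explicit inequalities of this kind with the asymptotic optimality in [3]. Second, any family of marginal distributions can be generated from one uniform variable through its quantile functions, so the counting argument may also be useful for non-Gaussian data.
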